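\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{A Short Proof that Semidefinite Programming Trains\\ Quantized Neural Networks to Near Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks with binary weights are cheap to store and evaluate, but fitting them is a combinatorial problem. Bartan and Pilanci showed that, for two-layer networks with bilinear activation, sampling neurons from the solution of a semidefinite program gives nearly optimal loss. Their proof uses two rounds of convex duality, Krivine's embedding and the matrix Bernstein inequality. We give a short, self-contained proof that uses no duality and quotes no matrix concentration theorem. The main observation is that each binary neuron defines a rank-one projection, and that along such a projection the trace exponential satisfies $f''\le f'$ by the scalar Jensen inequality. We recover the original guarantee for the original algorithm, with explicit constants.
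\end{abstract}

\section{Introduction}

This paper concerns the main theorem of Bartan and Pilanci \cite[Theorem 3]{BP}. Their algorithm solves a semidefinite program (SDP) and rounds the solution to a network of $m$ binary neurons in dimension $d$. The theorem says that a width of order $d\log(d)/\epsilon^2$ brings the loss within $\epsilon$ of that of a globally optimal network, with no explicit dependence on the number of samples.

Three facts are needed.
\begin{enumerate}
\item \emph{The SDP is a lower bound.} In \cite{BP} this comes from dualizing the training problem, relaxing its constraint and dualizing again. We write down a feasible point instead.
\item \emph{The rounding is unbiased.} Here \cite{BP} quotes Krivine's embedding. We keep Krivine's idea and verify it with one matrix series.
\item \emph{The sampled network is close to its mean in spectral norm.} This is the substantial step. In \cite{BP} it follows from a matrix variance computation and the rectangular matrix Bernstein inequality, whose cited proof \cite{TroppBook} rests on Lieb's concavity theorem \cite{Lieb}. We stack the two weight vectors of each neuron into one vector. The summands become multiples of rank-one projections, and it is then enough to differentiate a scalar function twice.
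\end{enumerate}
All three facts are proved in full, using only linear algebra, calculus, and the inequalities of Jensen and Markov.

\subsection{Prior work}

The training problem, the SDP, the algorithm and the theorem are due to \cite{BP}, and we know of no later proof of the theorem. Lifting a sign vector $w$ to $ww^T$ and rounding by Gaussian signs are familiar from Goemans and Williamson \cite{GW}. The series in Theorem \ref{thm:cov} is the Gram matrix of Krivine's construction \cite{Krivine}, which Alon and Naor \cite{AN} used algorithmically.

Concentration for sums of rank-one matrices goes back to Rudelson \cite{Rudelson}, and several known proofs already avoid Lieb's theorem. Ahlswede and Winter \cite{AW} introduced the trace exponential method, which they based on the Golden--Thompson inequality. Oliveira \cite{Oliveira} treats rank-one sums by Golden--Thompson, symmetrization and a self-bounding estimate. Mackey et al.\ \cite{Mackey} develop a matrix method of exchangeable pairs. Tropp \cite{TroppElem} bounds the expected norm by symmetrization and a matrix Khintchine inequality, leaving tails to a further concentration theorem. None of these tools is assumed below.

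We do borrow the compensated trace exponential from \cite{Oliveira,TroppFreedman}. The two steps in the proof of Theorem \ref{thm:trace} are classical as statements: they are the rank-one case of Golden--Thompson and a case of Klein's inequality. Bounding second derivatives through Duhamel's formula is also standard in statistical mechanics \cite{DLS}. Our contribution is the short route: only the rank-one case is needed, that case takes a few lines, and it controls both tails directly.

\subsection{Notation}

The samples are $x_1,\dots,x_n\in\mathbb{R}^d$, the target vector is $y$, and $R_m:=\max_i\|x_i\|_2$. The loss $\ell(\cdot,y)$ is convex and $L_c$-Lipschitz in the $\ell_\infty$ norm. For matrices, $\|\cdot\|_2$ is the spectral norm, $\preceq$ is the positive semidefinite (PSD) order, and $e^M$ is the matrix exponential. The functions $\sin$ and $\sign$ and the power $M^{\circ k}$ act entrywise. The upper right $d\times d$ block of a $2d\times2d$ matrix $M$ is $M_{(12)}$. A \emph{correlation matrix} is a PSD matrix with unit diagonal. We write $\bar1$ for the all-ones vector and put $\gamma:=\ln(1+\sqrt2)$, so that $\sinh\gamma=1$ and $\gamma<\pi/2$.

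\section{Lifting Networks into the SDP}

\subsection{The training problem}

A bilinear network with weights $u_j,v_j\in\{-1,1\}^d$ and $\alpha_j\in\mathbb{R}$ computes
\[
x\mapsto\sum_{j=1}^m(x^Tu_j)(x^Tv_j)\alpha_j=x^TAx,\qquad A:=\sum_{j=1}^m\alpha_ju_jv_j^T.
\]
For any $d\times d$ matrix $A$, let $L(A):=\ell\big((x_i^TAx_i)_{i=1}^n,\,y\big)$. The Lipschitz assumption gives
\begin{equation}\label{eq:lip}
|L(A)-L(A')|\le L_cR_m^2\,\|A-A'\|_2 .
\end{equation}
For a regularization coefficient $\beta\ge0$, the training problem is
\begin{equation}\label{eq:train}
\min_{u_j,v_j\in\{-1,1\}^d,\ \alpha\in\mathbb{R}^m}\ L(A)+\beta d\,\|\alpha\|_1 ,
\end{equation}
and the SDP of \cite{BP} is
\begin{equation}\label{eq:sdp}
\min_{K,\rho}\ L(2Z)+\beta d\rho\quad\text{s.t.}\quad
K=\begin{bmatrix}V&Z\\Z^T&W\end{bmatrix}\succeq0,\quad K_{jj}=\rho,\ \ j=1,\dots,2d.
\end{equation}
As in \cite{BP}, both minima are taken to be attained. We fix arbitrary minimizers and mark them by stars: $A^*,\alpha^*$ for \eqref{eq:train} and $K^*,Z^*,\rho^*$ for \eqref{eq:sdp}.

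\subsection{A lower bound without duality}

\begin{theorem}[Lifting a network]\label{thm:lift}
Every network satisfies $L(2Z^*)+\beta d\rho^*\le L(A)+\frac12\beta d\,\|\alpha\|_1$.
\end{theorem}

\begin{proof}
Absorbing signs into the $v_j$, assume that all $\alpha_j\ge0$. Then
\[
K=\frac12\sum_j\alpha_j\begin{bmatrix}u_j\\v_j\end{bmatrix}\begin{bmatrix}u_j\\v_j\end{bmatrix}^T
\]
is feasible in \eqref{eq:sdp}, with $2Z=A$ and $\rho=\frac12\|\alpha\|_1$.
\end{proof}

\section{Main result: Sampling from the SDP is Nearly Optimal}

We begin with the covariance matrix that makes sign rounding unbiased.

\begin{theorem}[Krivine's covariance]\label{thm:cov}
For every $2d\times2d$ correlation matrix $K$ there is a correlation matrix $Q$ with $Q_{(12)}=\sin(\gamma K_{(12)})$.
\end{theorem}

\begin{proof}
With $J:=\diag(I_d,-I_d)$, take
\begin{equation}\label{eq:series}
Q=\sum_{k\ge0}\frac{\gamma^{2k+1}}{(2k+1)!}\,J^kK^{\circ(2k+1)}J^k .
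\end{equation}
Each term is PSD, because $K^{\circ p}$ is a principal submatrix of the Kronecker power $K^{\otimes p}$. Conjugation by $J^k$ fixes the diagonal blocks and multiplies the other two by $(-1)^k$. Hence $Q_{jj}=\sinh\gamma=1$ and $Q_{(12)}=\sin(\gamma K_{(12)})$.
\end{proof}

\subsection{The sampling algorithm and its mean}

\noindent\textbf{Algorithm 1} (Bartan and Pilanci \cite{BP}).
\begin{enumerate}
\item Solve \eqref{eq:sdp}. Put $Z_s^*:=Z^*/\rho^*$ and $a:=\pi\rho^*/\gamma$. (If $\rho^*=0$, then $Z^*=0$; put $Z_s^*:=0$.)
\item Let $Q^*$ be any correlation matrix minimizing $\|Q_{(12)}-\sin(\gamma Z_s^*)\|_F^2$.
\item For $j=1,\dots,m$, independently draw $w_j=\begin{bmatrix}\hat u_j\\\hat v_j\end{bmatrix}\sim\sign(\mathcal N(0,Q^*))$, and put $\hat\alpha_j:=a/m$.
\end{enumerate}
An optional fourth step in \cite{BP} rewrites the network without changing its outputs, so it plays no role here. Write
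\[
\hat A:=\sum_{j=1}^m\hat\alpha_j\hat u_j\hat v_j^T,\qquad
\hat\Sigma:=\frac1m\sum_{j=1}^mw_jw_j^T,\qquad
\Sigma:=\E w_1w_1^T,\qquad \kappa:=\|\Sigma\|_2 .
\]

By Theorem \ref{thm:cov}, the minimum in Step 2 is zero, so $Q^*_{(12)}=\sin(\gamma Z_s^*)$. A standard Gaussian pair with correlation $\sin\phi$, where $|\phi|\le\pi/2$, is obtained by projecting a planar standard Gaussian on two unit vectors at angle $\pi/2-\phi$. By rotation invariance the two signs differ with probability $1/2-\phi/\pi$, so their product has mean $2\phi/\pi$. This is Grothendieck's identity. The entries of $Z_s^*$ lie in $[-1,1]$, so it gives $\Sigma_{(12)}=\frac{2\gamma}{\pi}Z_s^*$. Therefore
\begin{equation}\label{eq:mean}
\hat A-2Z^*=a\,(\hat\Sigma-\Sigma)_{(12)} .
\end{equation}

\subsection{Concentration through rank-one updates}

Each $w_j/\sqrt{2d}$ is a unit vector. The next inequality describes the effect of adding one neuron.

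\begin{theorem}[Rank-one update]\label{thm:trace}
Let $H$ be a fixed symmetric matrix, $z$ a random unit vector and $\theta\in\mathbb{R}$. With $G:=(e^\theta-1)\E zz^T$,
\[
\E\tr e^{H+\theta zz^T}\le\tr e^{H+G}.
\]
\end{theorem}

\begin{proof}
First fix $z$. If $M$ is symmetric with eigenvalues $\lambda_i$, then $z^Te^{sM}z=\sum_ip_ie^{s\lambda_i}$, where the $p_i$ are the squared coordinates of $z$ in an orthonormal eigenbasis. They sum to one, so Jensen's inequality gives
\begin{equation}\label{eq:jensen}
z^Te^{sM}z\le(z^Te^Mz)^s\quad(0\le s\le1),\qquad\qquad e^{z^TMz}\le z^Te^Mz .
\end{equation}
Let $M=H+\theta zz^T$ and $f(\theta)=\tr e^M$. The derivative of the exponential is\footnote{This is Duhamel's formula. Integrate the $s$-derivative of $e^{sN}e^{(1-s)M}$ to get $e^N-e^M=\int_0^1e^{sN}(N-M)e^{(1-s)M}ds$. Then put $N=M+hzz^T$, divide by $h$ and let $h\to0$.}
$\frac{d}{d\theta}e^M=\int_0^1e^{sM}zz^Te^{(1-s)M}ds$. By the first inequality in \eqref{eq:jensen},
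\[
f'(\theta)=z^Te^Mz,\qquad
f''(\theta)=\int_0^1(z^Te^{sM}z)(z^Te^{(1-s)M}z)\,ds\le f'(\theta).
\]
Thus $r\mapsto f(\ln r)$ is concave and lies below its tangent at $r=1$:
\[
\tr e^{H+\theta zz^T}\le\tr e^H+(e^\theta-1)\,z^Te^Hz .
\]
Now average over $z$, working in an orthonormal basis in which $H$ is diagonal:
\[
\E\tr e^{H+\theta zz^T}\le\sum_ie^{H_{ii}}(1+G_{ii})\le\sum_ie^{H_{ii}+G_{ii}}\le\tr e^{H+G}.
\]
The last step is the second inequality in \eqref{eq:jensen}, applied to $H+G$ and each basis vector.
\end{proof}

The usual Chernoff argument now applies. Given $t>0$, put $\tau:=t/(2\kappa+t)$, so that $\tau\le1$ and $\tau\kappa\le t/2$. For $\theta\in\{\tau,-\tau\}$, let
\[
Y_k:=\frac1{2d}\sum_{j=1}^k\big(\theta w_jw_j^T-(e^\theta-1)\Sigma\big),\qquad Y_0:=0 .
\]
Condition on $w_1,\dots,w_{k-1}$ and apply Theorem \ref{thm:trace} with $z=w_k/\sqrt{2d}$ and $H=Y_{k-1}-G$. This gives $\E\tr e^{Y_k}\le\E\tr e^{Y_{k-1}}$, and hence $\E e^{\lambda_{\max}(Y_m)}\le\E\tr e^{Y_m}\le2d$. By Markov's inequality, $Y_m\preceq\frac{m\tau t}{4d}I$ except with probability at most $2d\,e^{-m\tau t/(4d)}$. On this event, since $0\le e^\theta-1-\theta\le\tau^2$,
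\[
\theta(\hat\Sigma-\Sigma)=\frac{2d}{m}Y_m+(e^\theta-1-\theta)\Sigma
\preceq\Big(\frac{\tau t}2+\tau^2\kappa\Big)I\preceq\tau t\,I .
\]
The two signs of $\theta$ together give
\begin{equation}\label{eq:tail}
\mathbb{P}\big[\|\hat\Sigma-\Sigma\|_2>t\big]\le4d\exp\Big(-\frac{mt^2}{4d(2\kappa+t)}\Big).
\end{equation}
This is all that the theorem of Bartan and Pilanci requires.

\begin{theorem}[Main result; Theorem 3 of \cite{BP}]\label{thm:main}
Let $\epsilon>0$, and suppose that
\[
\beta\le\frac{\epsilon}{d}\min\Big(\frac1{\|\hat\alpha\|_1},\frac1{\|\alpha^*\|_1}\Big).
\]
Put $B:=aL_cR_m^2$ and $C:=32\kappa B^2+8B\epsilon$. For every width $m$, the network returned by Algorithm 1 satisfies
\begin{equation}\label{eq:main}
\mathbb{P}\big[\,|L(\hat A)-L(A^*)|>\epsilon\,\big]\le4d\exp\Big(-\frac{m\epsilon^2}{Cd}\Big).
\end{equation}
In particular, if $m\ge c_1L_c^2R_m^4\,d\log(d)/\epsilon^2$, then $|L(\hat A)-L(A^*)|\le\epsilon$ with probability at least $1-c_2e^{-c_3\epsilon^2m/d}$, where
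\[
c_1=\frac{2C}{L_c^2R_m^4},\qquad c_2=4,\qquad c_3=\frac1{2C}.
\]
In the degenerate case $B=0$, the probability in \eqref{eq:main} is zero.
\end{theorem}

\begin{remark}\label{rem:constants}
The constants are unspecified in the statement in \cite{BP}. Ours depend on the same quantities as those in its proof, which ends with the failure probability
\[
2d\exp\Big(-\frac{mt^2}{(2\gamma/\pi)^2\|Z_s^*\|_2^2+d(c'+2t/3)}\Big),\qquad t=\frac{\epsilon}{2B}.
\]
Here $c'$ is a bound on $\|\E\hat u_1\hat u_1^T\|_2$ and $\|\E\hat v_1\hat v_1^T\|_2$, which \cite{BP} treats as a constant. These two matrices are the diagonal blocks of $\Sigma\succeq0$, so $\kappa\le2c'$. Thus \eqref{eq:main} recovers that bound up to absolute factors in the exponent and the prefactor. On any range $\epsilon\le\epsilon_0$, replacing $\epsilon$ by $\epsilon_0$ in $C$ makes the constants independent of $\epsilon$. Appendix \ref{app:constants} shows that the statement becomes false if the dependence on $\kappa$ or on $\epsilon_0$ is dropped. Since $\kappa\le\tr\Sigma=2d$, the factor $\kappa$ costs at most one more power of $d$.
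\end{remark}

\begin{remark}
The proof in \cite{BP} takes $\beta$ to be at most half of the stated threshold. The factor $\frac12$ in Theorem \ref{thm:lift} lets us cover the whole stated range.
\end{remark}

The remaining lines of the proof are in Appendix \ref{app:proof}.

\section{Conclusion}

The guarantee of \cite{BP} follows from one feasible point, one power series and the inequality $f''\le f'$. The lower bound and the concentration estimate both come from representing a neuron by the rank-one matrix $ww^T$. Its constant diagonal makes it feasible for the SDP, and its constant trace makes it a fixed multiple of a projection. Convexity of the loss is needed only to solve the SDP efficiently.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

\begin{proof}
The sampled network is feasible in \eqref{eq:train}, so for every outcome
\[
L(A^*)\le L(\hat A)+\beta d\,\|\hat\alpha\|_1\le L(\hat A)+\epsilon .
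\]
In the other direction, a block of a matrix has norm at most that of the matrix. Hence \eqref{eq:lip} and \eqref{eq:mean}, followed by Theorem \ref{thm:lift} for the optimal network, give
\[
L(\hat A)\le L(2Z^*)+B\|\hat\Sigma-\Sigma\|_2\le L(A^*)+\frac\epsilon2+B\|\hat\Sigma-\Sigma\|_2 .
\]
If $B=0$ we are done. Otherwise \eqref{eq:tail} with $t=\epsilon/(2B)$ yields \eqref{eq:main}. Finally, the condition on $m$ says that $d\le e^{m\epsilon^2/(2Cd)}$, so the right side of \eqref{eq:main} is then at most $4e^{-m\epsilon^2/(2Cd)}$.
\end{proof}

\section{Further Details on the Constants}\label{app:constants}

This appendix is not used in the proof. It shows that the two dependences in Remark \ref{rem:constants} belong to the theorem itself. In both examples $\beta=1/(4d)$ and $L_c=R_m=\rho^*=1$, so $\beta d\|\hat\alpha\|_1=\pi/(4\gamma)<1$. In Step 2 we choose the matrix \eqref{eq:series} built from $K^*$, and we let $d\to\infty$.

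\paragraph{Dependence on $\kappa$.}
Take $n=1$, $x_1=\bar1/\sqrt d$, the loss $|\hat y-2d|$, and $\epsilon=1$. Since $|Z_{ij}|\le\rho$, the SDP objective is at least $2d\max(1-\rho,0)+\rho/4\ge1/4$. The all-ones matrix $K^*$ attains this value. The single neuron $u=v=\bar1$, $\alpha=2$ has objective $1/2$ in \eqref{eq:train}. Therefore $L(A^*)\le1/2$ and the hypothesis on $\beta$ holds.

Both diagonal blocks of $Q^*$ equal $\bar1\bar1^T$, so $\hat u_j,\hat v_j\in\{\pm\bar1\}$ and $\kappa\ge d$. Consequently
\[
L(\hat A)=ad\,\Big|\frac1m\sum_{j=1}^m\xi_j-\frac{2\gamma}\pi\Big|,
\]
where the $\xi_j$ are independent signs with mean $2\gamma/\pi\in(0,1)$. For $m=\lceil d^{3/2}\rceil$, the central limit theorem shows that $L(\hat A)\to\infty$ in probability. Constants depending only on $L_c,R_m,\rho^*,\epsilon$ would instead give $L(\hat A)\le3/2$ with probability tending to one.

\paragraph{Dependence on an upper bound for $\epsilon$.}
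Take as samples all points of $\{-1,1\}^d/\sqrt d$, with the loss $\max_i|\hat y_i-2|$, and let $m=1$ and $\epsilon=d\ge2$. The average of $2x_i^TZx_i$ is $2\tr(Z)/d\le2\rho$. The SDP objective is thus at least $2\max(1-\rho,0)+\rho/4\ge1/4$, which is attained at $V=W=Z=I_d$. The zero network has objective $2$, so $L(A^*)\le2$ and the hypothesis on $\beta$ holds.

The $d$ coordinate pairs of $(\hat u_1,\hat v_1)$ are now independent, and $\kappa=1+2\gamma/\pi$. At the sample $\hat u_1/\sqrt d$ the network outputs $a\,\hat u_1^T\hat v_1$, which is $(2+o(1))d$ in probability by the law of large numbers. The loss gap therefore exceeds $\epsilon$ with probability tending to one. Constants depending only on $L_c,R_m,\rho^*,\kappa$ would allow $m=1$ for large $d$ and would bound this probability by $c_2e^{-c_3d}$.

\end{document}
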